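# Limits of Bagging in Sparse Regression: A Lower Bound for Every Sensing Matrix and a Matching Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu, Chin and Tran proposed to improve the Lasso by averaging $K$ estimates, each computed from $L$ draws out of $m$ measurements. We determine how far these parameters can go when the sensing matrix may also be chosen freely. The signal has $n$ i.i.d. symmetric entries, of which $s$ are nonzero on average, and the noise is white Gaussian with variance $\sigma^2$. Let $q=1-(1-1/m)^L$ and

$$\Lambda=\max\Big\{(1+q)\log\frac{qn}{s},\ \ 2\log\frac{n}{sK},\ \ 2\log\frac{n}{qm}\Big\}.$$

When $\Lambda\to\infty$ and the nonzero entries are much larger than $\sigma\sqrt{\Lambda/q}$, the mean squared error of Bagging is at least $(1-o(1))\sigma^2s\Lambda/q$. This holds for every matrix with $\|A\|_F^2\le n$ and every coercive convex separable penalty chosen before seeing the data. We construct matrices for which the bagged Lasso attains the bound, constant included, when $qm\gg s\Lambda$ and mild growth conditions hold. When $qm$ is only of order $s\log(n/s)$, we prove that the bagged Lasso loses a further factor, exponential in $s\log(n/s)/(qm)$, for every such matrix with unique Lasso solutions.

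## I. Introduction

Sparse regression seeks a vector $x^\star\in\mathbb R^n$ with few nonzero entries, given a sensing matrix $A\in\mathbb R^{m\times n}$ and measurements $y=Ax^\star+z$. The standard estimator is the Lasso [1], which minimizes $\lambda\|x\|_1+\frac12\|y-Ax\|_2^2$. Bagging [2] solves this problem on several bootstrap samples of the rows and averages the solutions.

Liu, Chin and Tran [3], [4] treat the sampling ratio $L/m$ and the number of estimates $K$ as tuning parameters. Assuming that every resampled matrix has the restricted isometry property (RIP), they bound the error by a multiple of $\sqrt{L/m}\,\|z\|_2$ plus a deviation term. Their simulations, with $s/n=1/4$, show gains from reduced ratios when measurements are scarce. The factor $\sqrt{L/m}$ comes from normalizing the resampled matrices, and it disappears if the scale of $A$ is held fixed. This leaves open what error a given pair $(L,K)$ permits, and whether a well-chosen matrix and a large $K$ can compensate for small samples.

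Earlier work addresses parts of this question. Bühlmann and Yu [5] explain how Bagging smooths threshold rules. Koriyama et al. [6] give the exact risk of subsampled convex estimators, and Obuchi and Kabashima [7] analyze the bootstrap by statistical physics. These risk analyses concern particular random matrices with proportional dimensions. Candès and Davenport [8] prove a minimax lower bound for every matrix. It applies to all estimators, so it cannot depend on $L$ or $K$. Bellec [9] bounds the prediction error of a single Lasso from below on strong signals. Celentano and Montanari [10] prove a barrier for convex penalties under Gaussian matrices. Lower bounds on the error of one estimate do not pass to an average, because errors can cancel. We know of no earlier lower bound on the error of Bagging that tracks $L$ and $K$ for arbitrary matrices.

Throughout, **$q$ is the probability that a given row appears in a bootstrap sample, so that a sample has $qm$ distinct rows on average.** In the model of Section II we prove the following.

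*(i)* A finite-sample lower bound holds for all normalized matrices, convex separable penalties and symmetric amplitude distributions.

*(ii)* On strong signals with $qm\gg s\Lambda$, and under mild growth conditions, the bound is asymptotically attained. In this regime conventional Bagging ($L=m$), with its best matrix, has between $1.29$ and $1.58$ times the error of the Lasso with its best matrix. Reaching the smaller factor requires $K\ge(n/s)^{1/(2e)-o(1)}$.

*(iii)* On strong signals with $qm\asymp s\log(n/s)$, the bagged Lasso with unique solutions cannot attain the bound, however large $m$ and $K$ are.

## II. Problem Setting: Bagging with an Arbitrary Sensing Matrix

The matrix $A$ is deterministic, has columns $a_1,\dots,a_n$, and satisfies $\|A\|_F^2\le n$. The noise is $z\sim N(0,\sigma^2I_m)$. Let $1\le s\le n/2$. The entries of $x^\star$ are i.i.d. Each is zero with probability $1-s/n$ and is otherwise distributed as $X$, where $X$ is symmetric, nonzero and square integrable.

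The samples $\mathcal I_1,\dots,\mathcal I_K$ each consist of $L$ uniform draws, with replacement, from the $m$ rows. Samples, signal and noise are independent. As in [3], $[\mathcal I]$ selects the rows listed in $\mathcal I$. We write $U$ for the set of distinct rows of $\mathcal I$. Define

$$\hat x(\mathcal I)=\arg\min_x\ \sum_{j}\phi_j(x_j)+\tfrac12\big\|y[\mathcal I]-A[\mathcal I]x\big\|_2^2,\qquad x^B=\frac1K\sum_{k=1}^K\hat x(\mathcal I_k). \tag{1}$$

Each $\phi_j:\mathbb R\to\mathbb R$ is convex and tends to infinity at $\pm\infty$. Ties are broken by least Euclidean norm. The Lasso is the case $\phi_j(t)=\lambda|t|$. The penalties may depend on $A$, on all parameters and on the law of $X$, but not on $y$. This includes tuning $\lambda$ for the best average performance.

The error is $\mathcal R=\mathbb E\|x^B-x^\star\|_2^2$. We set

$$q=1-\Big(1-\frac1m\Big)^L,\quad \Lambda=\max\Big\{(1+q)\log\frac{qn}{s},\,2\log\frac{n}{sK},\,2\log\frac{n}{qm}\Big\},\quad \beta^2=\frac{\sigma^2\Lambda}{q}. \tag{2}$$

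Along a sequence of problems, the signal is called *strong* if $|X|/\beta\to\infty$ in probability. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes absolute constants.

## III. Preliminaries

### A. Response of one coordinate

Adding $\eta\|x\|^2$ to the objective in (1) gives minimizers of norm at most $\|\hat x\|$, and they converge to $\hat x$ as $\eta\downarrow0$. This lets us work with strongly convex penalties.

**Lemma 1.** *Fix a sample and regard $\hat x$ as a function of $y$.*

*(a) The map $t\mapsto\hat x_j(y+ta_j)$ is nondecreasing and 1-Lipschitz.*

*(b) If the penalties are strongly convex, then $\hat x$ is a Lipschitz function of $y[U]$. The derivatives $D_j(y)=\langle\nabla\hat x_j(y),a_j\rangle\in[0,1]$ satisfy $\sum_jD_j\le|U|$ almost everywhere.*

*Proof.* (a) By passing to the limit, we may assume strong convexity. Minimizing over the other coordinates shows that $u=\hat x_j(y+ta_j)$ minimizes $\phi_j(u)+F(t-u)$ for a finite convex function $F$. Hence there is $\xi\in\partial\phi_j(u)\cap\partial F(t-u)$. Take $t'>t$, with corresponding $u'$ and $\xi'$. If $u'<u$, then $\phi_j$ forces $\xi'<\xi$ while $F$ forces $\xi'\ge\xi$. If $u'-u>t'-t$, then $\phi_j$ forces $\xi'>\xi$ while $F$ forces $\xi'\le\xi$. Both are impossible.

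(b) Let $W$ be the diagonal matrix of row multiplicities on $U$. Put $B=W^{1/2}A[U]$ and $\tilde y=W^{1/2}y[U]$. Subtracting the optimality conditions for two data vectors gives, for some $\eta>0$,

$$\eta\|\Delta\hat x\|^2+\|B\Delta\hat x\|^2\le\langle\Delta\tilde y,B\Delta\hat x\rangle.$$

So $\hat x$ is Lipschitz and $B\hat x$ is 1-Lipschitz in $\tilde y$. If $\mathcal J$ is the Jacobian of $\hat x$ with respect to $\tilde y$, then $\sum_jD_j=\operatorname{tr}(\mathcal JB)=\operatorname{tr}(B\mathcal J)\le|U|$. ∎

Sengupta and Janson [11] use a closely related one-coordinate description of the Lasso for testing. Part (b) is the usual bound on degrees of freedom.

### B. Shifts of a Gaussian vector

Let $\bar\Phi$ be the standard normal upper tail. For $a\ge0$ it satisfies $\frac13e^{-(a+1)^2/2}\le\bar\Phi(a)\le\frac12e^{-a^2/2}$.

**Lemma 2.** *Let $Z$ be a standard Gaussian vector and $h$ a fixed vector.*

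*(a) If $0\le f\le1$ and $\mathbb Ef(Z)\ge\bar\Phi(a)$, then $\mathbb Ef(Z+h)\ge\bar\Phi(a+\|h\|)$.*

*(b) For every square integrable $f$, $|\mathbb Ef(Z+h)|\le(\mathbb Ef(Z)^2)^{1/2}e^{\|h\|^2/2}$.*

Part (a) is the Neyman–Pearson lemma. Part (b) is Cauchy–Schwarz applied to the likelihood ratio, as in the Chapman–Robbins inequality.

### C. Random matrices and tail bounds

**Lemma 3.** *Let $G\in\mathbb R^{d\times N}$ and $g\in\mathbb R^N$ have i.i.d. $N(0,1)$ entries.*

*(a) (Gordon [12].) If $\mathcal B\subset\mathbb R^N$ is a finite set of vectors of common norm $r$, then*

$$\mathbb E\min_{\|u\|=1}\max_{b\in\mathcal B}u^TGb\ \ge\ \mathbb E\max_{b\in\mathcal B}\langle g,b\rangle-r\sqrt d.$$

*(b) (RIP [13].) There is an absolute $c_0>0$ such that, if $k\log(eN/k)\le c_0d$, then $G/\sqrt d$ has RIP constant $\delta_k\le\frac12$ with probability at least $1-2e^{-c_0d}$. On that event, $\|h\|\le3(\|Gh\|/\sqrt d+\|h\|_1/\sqrt k)$ for all $h$.*

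*(c) (Uniqueness [14].) For Lebesgue-almost every matrix, the Lasso solution is unique for all data and all $\lambda>0$. A unique solution has linearly independent active columns.*

The inequality in (b) follows by splitting $h$ into blocks of $k$ entries in decreasing order of magnitude.

We also use Gaussian concentration: a 1-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $e^{-t^2/2}$. Finally, the indicators $1\{i\in U\}$ are negatively associated, so their sums obey the Chernoff–Hoeffding bounds [15].

## IV. Theoretical Limits of Bagging in Terms of $L/m$ and $K$

### A. Main results

**Theorem 4 (Lower bound for every matrix).** *In the setting of Section II, if $\Lambda\ge2$, then*

$$\mathcal R\ \ge\ \Big(1-C\sqrt{\tfrac{\log\Lambda}{\Lambda}}\Big)\,s\,\mathbb E\,\frac{X^2\beta^2}{X^2+\beta^2}.$$

*In particular, $\mathcal R\ge(1-o(1))s\beta^2$ if $\Lambda\to\infty$ and the signal is strong.*

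**Theorem 5 (Matching construction).** *Consider a sequence of problems with $n\to\infty$ and*

$$\Lambda\to\infty,\qquad \frac{qm}{s\Lambda}\to\infty,\qquad s\ge\log n,\qquad L\le nm,\qquad \mathbb EX^4\le n^{O(1)}\beta^4.$$

*There are matrices with all column norms at most 1, and values $\lambda>0$, for which the bagged Lasso satisfies $\mathcal R\le(1+o(1))s\beta^2$.*

For strong signals under these conditions, the smallest error over all matrices and penalties is therefore $(1+o(1))\sigma^2s\Lambda/q$. The next theorem treats smaller samples.

**Theorem 6 (Small bootstrap samples).** *Use the Lasso penalty, and assume that (1) has a unique solution for every sample and every $y$, as it does for almost every $A$. Suppose that $n/s\to\infty$, that the signal is strong, and that $2s\log(n/s)/(qm)\to\rho\in(0,\infty)$. Then, for any $K$,*

$$\mathcal R\ge(\Gamma(\rho)-o(1))\,s\beta^2,\qquad \Gamma(\rho)=\Big(\int_0^1\max\Big\{1,\frac{e^{\rho u}-1}{\rho}\Big\}^{1/3}du\Big)^3.$$

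We have $\Gamma(\rho)>1$ for all $\rho>0$. For $\rho\ge1$, restricting the integral to $[1-1/\rho,1]$ gives $\Gamma(\rho)\ge(e^{\rho-1}-1)/\rho^4$.

By rescaling, we take $\sigma=1$ in all three proofs.

### B. Proof of Theorem 4

We show that a typical coordinate of one estimate hardly responds to its true value until that value reaches about $\beta$. By Lemma 1(a), this lag is never recovered. It becomes a bias, which averaging preserves.

*Step 1: reductions and notation.* We may assume that $\Lambda$ exceeds a large absolute constant, since otherwise the claim is trivial for large $C$. If $\mathcal R<\infty$, then every $\hat x(\mathcal I)$ is square integrable, because all $K$ samples equal $\mathcal I$ with positive probability. By dominated convergence, it then suffices to treat strongly convex penalties. We may also assume $\mathcal R\le s\Lambda/q$.

Let $J$ be an independent uniform index and let $\omega=(J,(x^\star_i)_{i\ne J})$. For one sample $\mathcal I$, put

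$$y_t=\sum_{i\ne J}x_i^\star a_i+ta_J+z,\qquad p(t)=\mathbb E_zD_J(y_t),\qquad c=\|a_J\|^2,\qquad Q=\|a_J[U]\|^2.$$

The function $p$ is continuous and depends on $(\omega,\mathcal I)$. We have $Q\le c$, $\mathbb Ec\le1$, $\mathbb EQ\le q$, and

$$\mathbb E_z[\hat x_J(y_t)-\hat x_J(y_{-t})]=\int_{-t}^tp. \tag{3}$$

Let $v=\mathbb E[x_J^B(y_0)^2\mid\omega]$. The zero coordinates contribute $(n-s)\mathbb Ev$ to $\mathcal R$, so

$$\mathbb Ev\le\frac{2s\Lambda}{qn}. \tag{4}$$

Set $\kappa=\sqrt{2\log\Lambda}$ and $\gamma=\bar\Phi(\kappa)\in[\Lambda^{-2},\Lambda^{-1}]$. Define

$$\tau=\inf\{|t|:p(t)\ge\gamma\}.$$

If $\tau<\infty$, then $Q>0$ and the infimum is attained at some $t_0$. Since $D_J$ depends only on $y[U]$, Lemma 2(a) gives

$$p(t)\ge\bar\Phi\big(\kappa+\sqrt Q\,|t-t_0|\big). \tag{5}$$

*Step 2: three constraints on $\tau$.* We construct a number $\Lambda_*\in[\Lambda/2,\Lambda]$ and nonnegative functions $H,Y$ of $(\omega,\mathcal I)$ such that

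$$\frac{\mathbb EH}{\Lambda_*}\le\frac q\Lambda,\qquad \mathbb E\sqrt Y\le2\Lambda e^{-\Lambda_*/4},\qquad Y\ge\Lambda^{-5}e^{-(\sqrt H\tau+3\kappa)^2/2}\ \text{ on }\{\tau<\infty\}. \tag{6}$$

The construction depends on which term attains the maximum in (2).

**Case $\Lambda=2\log(n/(qm))$.** Take $\Lambda_*=\Lambda$, $H=Q$ and $Y=p(0)$. Lemma 1(b) gives $(n-s)\mathbb EY\le qm$, so $\mathbb EY\le2e^{-\Lambda/2}$. The lower bound on $Y$ follows from (5) at $t=0$.

**Case $\Lambda=2\log(n/(sK))$.** Take $\Lambda_*=\Lambda$, $H=Q$ and $Y=Q\,\mathbb E_z\hat x_J(y_0)^2$. Given the data, the $K$ estimates are i.i.d., so their cross products have nonnegative mean. Hence $\mathbb E\hat x_J(y_0)^2\le K\,\mathbb Ev$. Cauchy–Schwarz and (4) give $\mathbb E\sqrt Y\le\sqrt{2\Lambda}\,e^{-\Lambda/4}$.

Suppose $\tau<\infty$, and let $N=\langle z[U],a_J[U]\rangle/\sqrt Q$. By Lemma 1(a),

$$\sqrt Q\,\hat x_J(y_t)=f(\sqrt Q\,t+N),$$

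where $f$ is a random nondecreasing 1-Lipschitz function independent of $N$. Put $b=\sqrt Q\,t_0$ and $\Delta=f(b+2\kappa)-f(b-2\kappa)$. The density of $N$ is at most $\frac12$, and $\mathbb P(|N|>2\kappa)\le\gamma/2$. Therefore

$$\gamma\le\mathbb E_zf'(b+N)\le\tfrac12\mathbb E_z\Delta+\tfrac12\gamma,$$

so $\mathbb E_z\Delta\ge\gamma$. By monotonicity, $|f|\ge\Delta/2$ on at least one of the half-lines $[b+2\kappa,\infty)$ and $(-\infty,b-2\kappa]$. Thus

$$Y=\mathbb E_zf(N)^2\ge\tfrac14\gamma^2\,\bar\Phi(\sqrt Q\,\tau+2\kappa),$$

which gives (6).

**Case $\Lambda=(1+q)\log(qn/s)$.** Take $\Lambda_*=\log(qn/s)$ and

$$H=\frac{cQ}{c+Q},\qquad Y=\int_0^\infty e^{-r^2/2-r}\int_{-r}^rp(u/\sqrt c)\,du\,dr,$$

with $H=Y=0$ if $c=0$. The function $H$ is jointly concave and nondecreasing in $(c,Q)$, so $\mathbb EH\le q/(1+q)$.

Average (3) over $\mathcal I$ at $t=r/\sqrt c$, and apply Lemma 2(b) to $x^B_J$. This gives

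$$\mathbb E_{\mathcal I}\int_{-r}^rp(u/\sqrt c)\,du\le2\sqrt{cv}\,e^{r^2/2}.$$

By (4), $\mathbb EY\le2\sqrt{\mathbb Ev}\le2\sqrt{2\Lambda}\,e^{-\Lambda_*/2}$.

For the lower bound, exchange the integrals to obtain $Y\ge\int p(u/\sqrt c)\,e^{-(|u|+2)^2/2}du$. Put

$$u_0=\frac{\sqrt c\,Q\,t_0}{c+Q},\qquad u_1=\frac{c\sqrt Q\,\tau}{c+Q},\qquad\text{so that}\quad u_0^2+u_1^2=H\tau^2.$$

For $u\in[u_0,u_0+1]$ we have $\sqrt Q\,|u/\sqrt c-t_0|\le u_1+1$. Then (5) yields

$$Y\ge\tfrac13e^{-[(|u_0|+3)^2+(u_1+\kappa+2)^2]/2}\ge\tfrac13e^{-(\sqrt H\tau+\kappa+5)^2/2}.$$

This proves (6) in the last case.

*Step 3: from $\tau$ to the bias.* By Markov's inequality, the event $\mathcal G=\{Y\le\Lambda^4e^{-\Lambda_*/2}\}$ has probability at least $1-2/\Lambda$. On $\mathcal G$, either $\tau=\infty$ or $(\sqrt H\tau+3\kappa)^2\ge\Lambda_*-9\kappa^2$. In both cases,

$$\tau^{-2}\le\frac{H}{(\sqrt{\Lambda_*}-6\kappa)^2}. \tag{7}$$

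For $\mu>0$, the symmetry of $X$ and (3) give

$$B(\mu):=\mathbb E\big[\operatorname{sgn}(x_J^\star)(x_J^\star-x_J^B)\,\big|\,|x_J^\star|=\mu\big]=\tfrac12\mathbb E\int_{-\mu}^{\mu}(1-p)\ \ge\ (1-\gamma)\,\mathbb E\min\{\mu,\tau\}.$$

Use $\min\{\mu,\tau\}\ge(\mu^{-2}+\tau^{-2})^{-1/2}$ and (7), and apply Jensen's inequality conditionally on $\mathcal G$. Since $\mathbb E[H\mid\mathcal G]\le\mathbb EH/\mathbb P(\mathcal G)$, we obtain

$$B(\mu)\ge(1-C\kappa/\sqrt\Lambda)\,(\mu^{-2}+q/\Lambda)^{-1/2}.$$

Finally, $\mathcal R\ge s\,\mathbb EB(|X|)^2$. ∎

### C. Proof of Theorem 5

The matrix will be a Gaussian block padded with zero rows. We take $\lambda$ so small that each estimate nearly interpolates its rows. Repeated draws then have almost no effect, and the height of the block sets the effective threshold.

Call a quantity *negligible* if it is $O(n^{-k})$ for every fixed $k$. We first analyze one sample.

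**Lemma 7.** *Let $G\in\mathbb R^{d\times n}$ and $z\in\mathbb R^d$ be independent and standard Gaussian. Assume that $\alpha=\sqrt{2\log(n/d)}\to\infty$ and $d/(\alpha^2\log n)\to\infty$. Let $\theta$ be independent of $(G,z)$ and supported on a fixed set $S$, with $|S|=o(d/\alpha^2)$ and $\mathbb E\|\theta\|_1^4\le n^{O(1)}$. Let $W$ be a fixed diagonal matrix with entries in $[1,n^3]$, and put*

$$\hat\theta=\arg\min_b\ \|b\|_1+\tfrac12\|W^{1/2}(G\theta+z-Gb)\|^2.$$

*Then, uniformly in $W$, $j$ and $T$:*

*(a) $d\,\mathbb E(\hat\theta_j-\theta_j)^2\le(1+o(1))\alpha^2$ for every $j$.*

*(b) $\mathbb E\|\hat\theta_{S^c}\|^2=O(1/\alpha)$.*

*(c) Let $j\notin S$, and let $\tilde\theta$ be the solution after the rows of $(G,z)$ outside a set $T$ are replaced by independent copies. Then*

$$d\,\mathbb E\,\hat\theta_j\tilde\theta_j\le\exp\Big(-\frac{(1-o(1))\alpha^2}{1+|T|/d}\Big).$$

Related bounds for a single minimum $\ell_1$-norm interpolator appear in [16]. Step 1 below includes a form of the $\ell_1$ quotient property [17] with a sharp constant.

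*Proof.* Comparison with $b=\theta$ gives

$$\|\hat\theta\|_1\le\|\theta\|_1+\tfrac12z^TWz. \tag{8}$$

Fourth moments are therefore polynomial in $n$. Consequently, a negligible additive term $\nu$ in a tail bound contributes negligibly to second moments: truncate the tail integral at $\nu^{-1/4}$.

Fix $j$. Let $g$ be column $j$ of $G$, and let $G',\theta'$ omit that coordinate. Define

$$F(v)=\min_b\ \|b\|_1+\tfrac12\|W^{1/2}(G'(\theta'-b)+z+vg)\|^2.$$

Let $\hat b$ be the minimizer and let $u=u(v)=W(G'(\theta'-\hat b)+z+vg)$. The function $F$ is convex and differentiable, with $F'(v)=\langle g,u\rangle$. Optimality gives

$$\|G'^Tu\|_\infty\le1,\qquad\langle G'^Tu,\hat b\rangle=\|\hat b\|_1,\qquad F'(\theta_j-\hat\theta_j)\in\partial|\cdot|(\hat\theta_j). \tag{9}$$

Put $\sigma_v=\sqrt{1+v^2}$, $\xi=(z+vg)/\sigma_v$ and $\xi'=(g-vz)/\sigma_v$. The vectors $\xi,\xi'$ are independent and standard Gaussian, and $u$ depends only on $(G',\theta',\xi)$. Moreover,

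$$\sigma_vF'(v)=v\langle\xi,u\rangle+\langle\xi',u\rangle. \tag{10}$$

*Step 1: the vector $u$.* Let $\alpha_-=\alpha-\alpha^{-1/2}$. We show that

$$\|u\|\le1/\alpha_-,\qquad\langle\xi,u\rangle\ge(1-o(1))\sqrt d/\alpha, \tag{11}$$

outside an event determined by $(G',\xi)$ whose probability is negligible uniformly in $v$.

Take $k=\lceil d\alpha^2\rceil$, and let $\mathcal B$ consist of the vectors with exactly $k$ nonzero entries, each equal to $\pm1/k$. Divide the coordinates into $k$ groups of size $N=\lfloor(n-1)/k\rfloor$. The expected largest magnitude of $N$ standard Gaussians is at least $\sqrt{2\log N}-O(\log\log N/\sqrt{\log N})$. Choosing the largest entry in each group, Lemma 3(a) gives

$$\mathbb E\min_{\|w\|=1}\max_{b\in\mathcal B}w^TG'b\ge\alpha-O(\alpha^{-1}\log\alpha).$$

This min-max is $k^{-1/2}$-Lipschitz in $G'$, so it is at least $\alpha_-$ with probability at least $1-e^{-d/2}$. On that event, $\|G'^Tw\|_\infty\ge\alpha_-\|w\|$ for all $w$. With (9), this proves the first part of (11).

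Next put $h=(\hat b-\theta')/\sigma_v$. Then $G'h=\xi-W^{-1}u/\sigma_v$, so $\|G'h-\xi\|\le1$. By (9),

$$\langle\xi,u\rangle\ge\langle G'h,u\rangle\ge\frac{\|\hat b\|_1-\|\theta'\|_1}{\sigma_v}\ge\|h\|_1-2\sqrt{|S|}\,\|h\|. \tag{12}$$

Outside a negligible event, $\|\xi\|=(1+o(1))\sqrt d$, and Lemma 3(b) with order $\lfloor c_0d/\alpha^2\rfloor$ gives

$$\sqrt d\,\|h\|\le C(\sqrt d+\alpha\|h\|_1). \tag{13}$$

The vector $g'=G'^T\xi/\|\xi\|$ is standard Gaussian. Its distance from the cube $[-\alpha,\alpha]^{n-1}$ has mean square at most $2ne^{-\alpha^2/2}/\alpha^2=2d/\alpha^2$. By concentration, this distance is at most $3\sqrt d/\alpha$ outside a negligible event. Hence

$$\|\xi\|-1\le\langle g',h\rangle\le\alpha\|h\|_1+3\sqrt d\,\|h\|/\alpha.$$

Together with (13), this gives $\alpha\|h\|_1\ge(1-o(1))\sqrt d$. Using (13) again, $\sqrt{|S|}\,\|h\|=o(\|h\|_1)$. Now (12) proves the second part of (11).

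*Step 2: one coordinate.* Let $v=t/\sqrt d\ge0$. By (9), the event $\theta_j-\hat\theta_j\ge v$ implies $F'(v)\le1$. On the event (11), identity (10) and $\sigma_v\le1+v$ then force

$$\langle\xi',u\rangle\le1-(1-o(1))t/\alpha.$$

If $\theta_j=0$, the event $\hat\theta_j<-v$ implies $F'(v)\le-1$, which forces

$$\langle\xi',u\rangle\le-1-(1-o(1))t/\alpha.$$

Given $(G',\theta,\xi)$, the variable $\langle\xi',u\rangle$ is centered Gaussian with standard deviation $\|u\|$. The opposite tails follow in the same way from $-v$. Thus, for a negligible $\nu$ and all $t\ge0$,

$$\mathbb P(\sqrt d\,|\hat\theta_j-\theta_j|>t)\le2\bar\Phi\big((1-o(1))t-\alpha\big)+\nu, \tag{14}$$

$$\mathbb P(\sqrt d\,|\hat\theta_j|>t)\le2\bar\Phi(\alpha_-+t/2)+\nu\qquad(j\notin S). \tag{15}$$

Integrating (14) proves (a).

For (b), put $t_1=2\alpha^{-1/2}$ and use

$$d\hat\theta_j^2\le2t_1^2\,1\{\hat\theta_j\ne0\}+2(\sqrt d\,|\hat\theta_j|-t_1)_+^2.$$

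By Lemma 3(c), at most $d$ entries are nonzero, so the first terms sum to at most $8d/\alpha$. By (15), the second terms, summed over $j\notin S$, have mean $O(ne^{-\alpha^2/2}/\alpha^2)=O(d/\alpha^2)$. This proves (b).

*Step 3: two overlapping problems.* Let $u=u(0)$, for which $\xi=z$. Let $\tilde u,\tilde g$ be the corresponding vectors in the second problem. Expanding the square and using (11) gives $\|\alpha u-z/\sqrt d\|=o(1)$. Hence

$$\alpha\|u_T\|\le\sqrt{|T|/d}+o(1)$$

outside a negligible event, and the same holds for $\tilde u$.

The pair $(u,\tilde u)$ is independent of $(g,\tilde g)$. Given this pair, the two variables $\langle g,u\rangle\pm\langle\tilde g,\tilde u\rangle$ are centered Gaussian, with variances

$$\|u\|^2+\|\tilde u\|^2\pm2\langle u_T,\tilde u_T\rangle\le2\big(1+|T|/d+o(1)\big)/\alpha^2.$$

If $\hat\theta_j\tilde\theta_j\ne0$, then $|\langle g,u\rangle|\ge1$ and $|\langle\tilde g,\tilde u\rangle|\ge1$. One of the two variables then has magnitude at least 2. Therefore

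$$\mathbb P(\hat\theta_j\tilde\theta_j\ne0)\le2\exp\Big(-\frac{\alpha^2}{1+|T|/d+o(1)}\Big)+\nu.$$

Now apply

$$|ab|\le4\alpha^2\,1\{ab\ne0\}+a^2\,1\{|a|>2\alpha\}+b^2\,1\{|b|>2\alpha\}$$

with $a=\sqrt d\,\hat\theta_j$ and $b=\sqrt d\,\tilde\theta_j$. By (15), the last two terms have mean at most $e^{-(2-o(1))\alpha^2}$. Negligible terms are absorbed because $e^{-\alpha^2}\ge n^{-2}$. This proves (c). ∎

*The construction.* Fix $\varepsilon\in(0,1)$ and put

$$d_0=\min\Big\{qm,\ \max\big\{s\Lambda^{5/4},\,ne^{-(1+2\varepsilon)\Lambda/2}\big\}\Big\},\qquad\alpha_0^2=2\log(n/d_0).$$

Eventually $qm\ge s$, and then (2) gives $s\le ne^{-\Lambda/2}\le\min\{sK,qm\}$. It follows that

$$\frac{d_0}{s\Lambda}\to\infty,\qquad d_0\le sK\Lambda^{5/4},\qquad(1-o(1))\Lambda\le\alpha_0^2\le(1+2\varepsilon)\Lambda. \tag{16}$$

Moreover, either $d_0\le s\Lambda^{5/4}$ or $\alpha_0^2=(1+2\varepsilon)\Lambda$.

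Let $m_0=\lceil d_0/q\rceil\le m$ and $M=(1+\varepsilon)m_0$. Fill the first $m_0$ rows of $A$ with i.i.d. $N(0,1/M)$ entries, and set the remaining rows to zero. Take $\lambda=M^{-1/2}$. In the variable $\theta=x^\star/\sqrt M$, each problem (1) has the form in Lemma 7. Here $d$ is the number of distinct Gaussian rows drawn, and $W$ holds their multiplicities. Write $\theta^B=x^B/\sqrt M$.

Since $d_0/\Lambda\gg s\ge\log n$, Chernoff bounds show that outside a negligible event

$$d=(1+O(\Lambda^{-1/2}))d_0,\qquad|S|\le\sqrt{sd_0/\Lambda}=o(d_0/\Lambda).$$

The number of draws falling in the Gaussian block is binomial. Its mean is $Lm_0/m\le2nqm_0\le2n^2$, because $q\ge\frac12\min\{1,L/m\}$. So all multiplicities are at most $n^3$ outside a negligible event. The moment assumption gives $\mathbb E\|\theta\|_1^4\le n^{O(1)}$, also conditionally on $S$. By (8) and Cauchy–Schwarz, the exceptional events contribute negligibly to $\mathbb E\|\theta^B-\theta\|^2$.

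*Error on the support.* Convexity and Lemma 7(a) give

$$\mathbb E\|(\theta^B-\theta)_S\|^2\le(1+2\varepsilon+o(1))\,s\Lambda/d_0. \tag{17}$$

*Error off the support.* We claim that this error is $o(s\Lambda/d_0)$. If $d_0\le s\Lambda^{5/4}$, the claim follows from convexity and Lemma 7(b). Otherwise $\alpha_0^2=(1+2\varepsilon)\Lambda$. Conditionally on $S$, write

$$\mathbb E\|\theta^B_{S^c}\|^2=\frac1K\mathbb E\|\hat\theta_{S^c}\|^2+\Big(1-\frac1K\Big)\sum_{j\notin S}\mathbb E\,\hat\theta_j(\mathcal I_1)\hat\theta_j(\mathcal I_2). \tag{18}$$

The first term is $O(\Lambda^{-1/2}/K)$, which is $o(s\Lambda/d_0)$ by (16).

For the second term we use Hoeffding's projection argument [18]. Fix $j\notin S$ and a sample $\mathcal I$. For a subset $T$ of its Gaussian rows, define

$$\zeta_{\mathcal I}(T)=\mathbb E\Big(\mathbb E\big[\hat\theta_j(\mathcal I)\mid\theta,\text{ the rows of }(G,z)\text{ in }T\big]\Big)^2.$$

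This equals the expectation $\mathbb E\,\hat\theta_j\tilde\theta_j$ in Lemma 7(c). Flipping the sign of column $j$ shows that $\mathbb E[\hat\theta_j\mid\theta]=0$. Conditional expectations for disjoint sets of rows are therefore orthogonal. By Bessel's inequality, $\zeta_{\mathcal I}$ is superadditive over disjoint sets. Its average $\bar\zeta_{\mathcal I}(k)$ over sets of size $k$ thus satisfies $\bar\zeta_{\mathcal I}(0)=0$ and

$$\bar\zeta_{\mathcal I}(k)\le\frac{\bar\zeta_{\mathcal I}(k_*)}{\lfloor k_*/k\rfloor}\le\frac{2k}{k_*}\,\bar\zeta_{\mathcal I}(k_*)\qquad(1\le k\le k_*).$$

Take $k_*=\min\{d,\lceil(q+\varepsilon)d\rceil\}\ge\varepsilon d$.

Let $T$ be the set of Gaussian rows shared by $\mathcal I_1$ and $\mathcal I_2$. Given $\mathcal I_1$, this set has mean size $qd$, is uniform given its size, and has size above $k_*$ with probability at most $e^{-2\varepsilon^2d}$. Given the two samples, $\theta$ and the shared rows, the two estimates are independent. Using $ab\le(a^2+b^2)/2$ and symmetry, we obtain, up to negligible terms,

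$$\mathbb E\,\hat\theta_j(\mathcal I_1)\hat\theta_j(\mathcal I_2)\le\mathbb E\zeta_{\mathcal I_1}(T)\le\frac{2q}{\varepsilon d_0}\exp\Big(-\frac{(1-o(1))(1+2\varepsilon)\Lambda}{1+q+\varepsilon}\Big).$$

Since $1+q+\varepsilon\le(1+q)(1+\varepsilon)$, the exponential is eventually at most $e^{-\Lambda/(1+q)}\le s/(qn)$. The sum in (18) is therefore $O(s/(\varepsilon d_0))$. This proves the claim.

*Fixing the matrix.* Combine the claim with (17) and multiply by $M$. The error averaged over $A$ is at most $(1+\varepsilon)(1+2\varepsilon+o(1))s\Lambda/q$. Since $m_0\gg\log n$, all column norms are at most 1 with probability $1-o(1)$. Some realization therefore satisfies both the norm constraint and the same asymptotic error bound. Letting $\varepsilon\to0$ sufficiently slowly completes the proof. ∎

### D. Proof of Theorem 6

If many coefficients had small error, they could all be made small without changing the selected variables. One bootstrap sample would then convey more information than its channel capacity allows.

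Put $\ell=\log(n/s)$. The hypotheses give $\Lambda\sim2\ell$. We may assume $\mathcal R<\infty$. Write $x_j^\star=\epsilon_j\mu_j$, where $\epsilon=\operatorname{sgn}(x^\star)$ and the $\mu_j$ are i.i.d. copies of $|X|$, independent of $\epsilon$. Fix $\eta,b>0$. For one sample, define

$$Q_j=\|a_j[U]\|^2+\eta q,\qquad t_j=b\sqrt{2\ell/Q_j},$$

$$T=\{j:\ \epsilon_j\hat x_j>0,\ \ \epsilon_j(x_j^\star-\hat x_j)<t_j\},\qquad f=\mathbb E|T|/s.$$

*Step 1: an information bound.* Let $x'$ equal $\epsilon_jt_j$ on $T$ and $x^\star$ elsewhere. For the data $Ax'+z$, the vector $\hat x+x'-x^\star$ has the same residual and the same signs as $\hat x$ has for $y$. It is therefore the Lasso solution for those data. Its support contains $T$ and has at most $|U|$ elements.

Consider

$$V=\sum_j\epsilon_jt_ja_j[U]+z[U].$$

Given the sample, the signal part of $V$ has mean energy at most $2s\ell b^2$. The Gaussian capacity bound [19], together with concavity in $|U|$, gives

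$$\mathsf I(\epsilon;V\mid\mathcal I,\mu)\le\frac{qm}2\log\Big(1+\frac{2s\ell b^2}{qm}\Big).$$

From $V$, $\mathcal I$, $\mu$ and the vector $\epsilon1_{T^c}$, one can compute

$$(Ax'+z)[U]=V+\sum_{j\notin T}\epsilon_j(\mu_j-t_j)a_j[U].$$

Solving the Lasso then gives a set of at most $|U|$ indices that contains $T$.

A $\{0,\pm1\}$-valued vector of mean weight $k$, supported in a known set of mean size $N$, has conditional entropy at most $k\log(2eN/k)$. This follows from subadditivity and concavity. Apply it first to $\epsilon1_{T^c}$ with $N=n$, and then to $\epsilon1_T$ with $N\le qm=O(s\ell)$. We get

$$\mathsf H(\epsilon\mid V,\mathcal I,\mu)\le(1-f)s\ell+O(s\log\ell).$$

Since $\mathsf H(\epsilon\mid\mathcal I,\mu)\ge s\ell$, it follows that

$$f\le\rho^{-1}\log(1+\rho b^2)+o(1). \tag{19}$$

*Step 2: if $b<1$, then $f\to0$.* Use $J$ and $y_t$ as in Section IV-B, and put $\pi(t)=\mathbb P_z(\hat x_J(y_t)\ne0)$. Counting nonzero entries gives

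$$\mathbb E\pi(0)\le2qm/n=e^{-(1-o(1))\ell}.$$

If $J\in T$, the replacement in Step 1, applied only to coordinate $J$, shows that $\hat x_J(y_{\epsilon_Jt_J})\ne0$. Hence $f\le\mathbb E\max_\pm\pi(\pm t_J)$.

Let $\delta=(1-b)/2$. If this maximum is at least $\bar\Phi(\delta\sqrt{2\ell})$, then Lemma 2(a) gives $\pi(0)\ge\bar\Phi((b+\delta)\sqrt{2\ell})$. Since $b+\delta<1$, Markov's inequality shows that this has probability $o(1)$. So $f\to0$.

*Step 3: the bias.* Let $\mathbb P_*$ denote probability conditional on $x_J^\star\ne0$. Put

$$E=\epsilon_J(x_J^\star-\hat x_J),\qquad\bar E=E\,1\{\hat x_J(y_0)=0\}.$$

Lemma 1(a) shows that $\bar E\ge0$. It also shows that the average of $E$ over the two values of $\epsilon_J$ is always nonnegative. The indicator does not depend on $\epsilon_J$, so $\mathbb E_*E\ge\mathbb E_*\bar E$. Averaging the estimates preserves $\mathbb E_*E$, and therefore

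$$\mathcal R\ge s(\mathbb E_*\bar E)^2. \tag{20}$$

If $E<t_J$ and $J\notin T$, then $\mu_J\le E<t_J=O(\beta)$. This has probability $o(1)$ because the signal is strong. Also $\mathbb P_*(\hat x_J(y_0)\ne0)=\mathbb E\pi(0)=o(1)$. Hence $Z=Q_J\bar E^2/(2\ell)$ satisfies $\mathbb P_*(Z<b^2)\le f+o(1)$.

By (19) and Step 2, the upper limit of this probability is at most the distribution function of $\max\{1,(e^{\rho u}-1)/\rho\}$ at $b^2$, where $u$ is uniform on $[0,1]$. This holds for every $b>0$, so Fatou's lemma gives $\liminf(\mathbb E_*Z^{1/3})^3\ge\Gamma(\rho)$. By Hölder's inequality,

$$(\mathbb E_*Z^{1/3})^3\le\frac{(1+\eta)q}{2\ell}\,(\mathbb E_*\bar E)^2.$$

Combine this with (20) and let $\eta\downarrow0$. ∎

### E. Consequences for the choice of parameters

The proofs of Theorems 4 and 5 also cover the ordinary Lasso, by taking a single sample that contains every row once. Then $q=K=1$, and the optimal error is $(2+o(1))\sigma^2s\log(n/s)$.

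Now suppose that $L/m\to r\in(0,\infty)$, that the signal is strong, and that the conditions of Theorem 5 hold. Put

$$\chi=\frac{\log\min\{K,m/s\}}{\log(n/s)}.$$

The optimal error of Bagging, divided by that of the Lasso, is

$$\frac1q\max\Big\{\frac{1+q}2,\ 1-\chi\Big\}+o(1),\qquad q\to1-e^{-r}. \tag{21}$$

| $L/m$ | Factor when $\chi\to0$ | Smallest factor | Value of $\chi$ needed |
|---|---|---|---|
| 0.1 | 10.51 | 5.75 | 0.452 |
| 0.3 | 3.86 | 2.43 | 0.370 |
| 0.6 | 2.22 | 1.61 | 0.274 |
| 1 | 1.58 | 1.29 | 0.184 |
| 2 | 1.16 | 1.08 | 0.068 |

*Sampling ratio.* The factor (21) exceeds 1 and increases strictly as $r$ decreases. In this regime there is no interior optimum for the ratio.

*Number of estimates.* If either $K$ or $m/s$ is $(n/s)^{o(1)}$, the optimal error is asymptotically the same as for $K=1$. This includes every fixed choice, such as $K=30$.

*Choice of matrix.* Orthonormal columns need not be optimal. Suppose that each coordinate is measured separately $k$ times, with entries $k^{-1/2}$ and $k\to\infty$. Let $w_i$ be the multiplicities of the $k$ rows that measure coordinate $J$. Then $\hat x_J$ depends on the data only through $\sum_iw_iy_i$. The last two cases in Section IV-B apply with $N$ equal to the standardized noise in this sum and with

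$$Q=\frac{(\sum_iw_i)^2}{k\sum_iw_i^2},\qquad\mathbb EQ\to\frac r{1+r}<1-e^{-r}.$$

For $L=m$, this matrix gives a factor of at least $3/2-o(1)$ for every $K$, and at least $2-o(1)$ for fixed $K$. The construction in Theorem 5 achieves $1.29$ for large $K$ and $1.58$ for fixed $K$.

These conclusions do not conflict with the simulations in [3]. The gains reported there occur at $s/n=1/4$ and $m\le4s$, where $\Lambda$ is small and the signal is not strong.

## V. Conclusion

We proved a lower bound on the error of Bagging for every normalized sensing matrix and every coercive convex separable penalty, under i.i.d. symmetric sparse signals and Gaussian noise. For strong signals satisfying the conditions of Theorem 5, the optimal error is $(1+o(1))\sigma^2s\Lambda/q$. The three terms in $\Lambda$ come from the noise shared between samples, the finite number of estimates, and the number of distinct rows in one sample.

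We have not shown that the factor $\Gamma(\rho)$ in Theorem 6 is sharp. The optimal constant for amplitudes comparable to $\beta$ also remains open, as does the effect of choosing the penalty from the data.
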